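# Optimal Consistency-Robustness Trade-offs for Augmented Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions of unknown quality can reduce the number of human responses that an A/B test needs. Benomar, Al Marjani, Missault and Mansour (2026) proved a linear consistency-robustness trade-off for a predicted sign, and an asymptotic guarantee for individual-level predictions (GPPI). We strengthen both results and prove matching converses. (1) For a predicted sign, we determine the frontier over all tests at each level $\alpha\le1/2$, up to absolute constants. Consistency $1-\eta$ permits robustness $\eta^{1/4+o(1)}$, where the earlier guarantee was $2\eta$. (2) For individual-level predictions, we give a finite-sample guarantee that assumes only a finite label variance. Our estimator is exactly unbiased, and its variance never exceeds $1+\varepsilon$ times that of the sample mean. It also competes with the best of $m$ arbitrary $d$-dimensional transformations of the predictions. For bounded labels its excess normalized variance is $O((d+\log m+1/\varepsilon)/n)$, and each of the three terms is necessary. We also obtain the optimal rates for sub-Gaussian and heavy-tailed labels, and asymptotically valid tests with no growth condition on $d$ or $m$.

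## 1 Introduction

An A/B test pays for every human response it collects. A model, such as an LLM prompted with a user persona, can predict those responses cheaply, but its accuracy is unknown beforehand. Benomar et al. (2026) study two ways of using such predictions without losing validity. The first uses only a predicted sign of the effect, and the second uses a prediction for each individual. For both, we ask how much can be gained from good predictions under a prescribed limit on the harm done by bad ones.

**Learning-augmented algorithms.** Performance under correct predictions is called *consistency*, and performance under arbitrary predictions is called *robustness* (Lykouris and Vassilvitskii, 2018). Splitting the level of a test unequally between its two tails is an old idea (Rice and Gaines, 1994). Benomar et al. (2026, Theorem 2.1) show that a split with asymmetry $\lambda$ has consistency at least $(1+\lambda)/2$ and robustness at least $1-\lambda$. They give no converse.

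**Prediction-Powered Inference (PPI).** PPI and PPI++ use individual predictions as control variates (Angelopoulos et al., 2023a,b). GPPI first applies a $d$-dimensional transformation to the prediction, and is asymptotically normal with the best variance for that transformation (Benomar et al., 2026, Theorem 3.1). Its extensions to several transformations and to growing dimension need bounded features and nonsingular covariance matrices. Ji et al. (2025) and van der Laan and van der Laan (2026) obtain first-order efficiency guarantees by recalibrating the predictions. Mani et al. (2026) show that in finite samples PPI++ can be worse than ignoring them.

**Regression adjustment.** Zhang et al. (2019) analyze semi-supervised least squares in growing dimension. The closest asymptotic result to ours is due to Lu et al. (2023). In randomized experiments with arms of comparable size, they attain the oracle variance for one feature map when $d=o(n)$. They require the $d$ largest squared centered outcomes to sum to $o(n)$, and the modulus $\omega$ below is a population version of that quantity. Kelley and Wager (2026) give second-order expansions in fixed dimension under twelfth-moment conditions. For *prediction* with arbitrary features, excess risk $O(d/n)$ is known for bounded labels (Forster and Warmuth, 2002) and for bounded conditional second moments (Mourtada et al., 2021). We assume neither.

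### 1.1 Contributions and Organization

*(1) Directional predictions (Section 2).* We give an explicit robustness bound that is strictly larger than $1-\lambda$ and tight within a factor of two. At a fixed level, the optimal trade-off follows a fourth-root law. The linear trade-off is optimal when one guarantee must hold at all levels simultaneously.

*(2) Individual-level predictions (Section 3).* Our main result, Theorem 3.1, bounds the true variance at a finite sample size, against both the GPPI oracle and the sample mean. It places no moment, rank or eigenvalue condition on the transformations. Theorem 3.2 gives the matching lower bound, and Theorem 3.4 gives confidence intervals. To our knowledge, neither a $(1+\varepsilon)$ guarantee over all finite-variance laws nor its optimal price was previously known.

All proofs are in the appendices.

## 2 Optimal testing with directional predictions

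**Problem setup.** In a Gaussian sample with known variance, the statistic $Z\sim\mathcal N(\theta,1)$ is sufficient. We test $\theta=0$ at level $\alpha\in(0,1/2]$, and the prediction is that $\theta>0$. Put $q(p)=\Phi^{-1}(1-p)$ and, for $\lambda\in[-1,1]$,
$$z=q(\alpha/2),\qquad z_1=q(\alpha),\qquad a=q\big(\tfrac{1-\lambda}{2}\alpha\big),\qquad b=q\big(\tfrac{1+\lambda}{2}\alpha\big).$$
The asymmetric test $\psi_\lambda$ rejects when $Z\notin[-a,b]$. Its power is $\pi_\lambda(\theta)=\Phi(\theta-b)+\Phi(-\theta-a)$.

**Performance guarantees.** For any test $\psi$, possibly randomized, with power $\pi_\psi$, define its consistency and robustness by
$$C_\alpha(\psi)=\inf_{\theta>0}\frac{\pi_\psi(\theta)}{\pi_1(\theta)},\qquad R_\alpha(\psi)=\inf_{\theta<0}\frac{\pi_\psi(\theta)}{\pi_0(\theta)}.$$
These are the ratios of Benomar et al. (2026), before the infimum over $\alpha$ is taken.

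**Theorem 2.1 (Consistency-robustness frontier).** *For $\lambda\in(0,1)$, let*
$$r_\alpha(\lambda)=\frac{\Phi(-(a+b)/2)}{\Phi((a-b)/2-z)}.$$

(i) **Robustness.** $1-\lambda<r_\alpha(\lambda)\le R_\alpha(\psi_\lambda)\le2r_\alpha(\lambda)$.

(ii) **Consistency.** $(1-\lambda)/12\le1-C_\alpha(\psi_\lambda)\le(1-\lambda)/2$.

(iii) **Optimality.** *For every level-$\alpha$ test, some $\psi_\lambda$ with $\lambda\in[0,1]$ has consistency and robustness at least as large.*

(iv) **Frontier.** *For fixed $\alpha$, the best robustness of a level-$\alpha$ test with consistency at least $1-\eta$ is $\eta^{1/4+o(1)}$ as $\eta\to0$. For fixed $\eta\in(0,1/2)$, the infimum of this best robustness over $\alpha$ is exactly $2\eta$.*

For example, at $\alpha=0.05$ and $\lambda=0.99$, the robustness guarantee rises from $0.01$ to about $0.035$.

## 3 Optimal inference with individual-level predictions

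**Problem setup.** Write $F=f(X)$ for the prediction. We observe $n$ i.i.d. copies of $(F,Y)$ and, independently, $N$ i.i.d. copies of $F$. The target is $\theta^*=\mathbb EY$. We assume $\sigma^2=\operatorname{Var}Y<\infty$ and set $\rho=n/(n+N)$.

Let $\phi^1,\dots,\phi^m:\mathbb R\to\mathbb R^d$ be any measurable maps. Define
$$Q^*=\min_{j\le m}\ \inf_{\beta\in\mathbb R^{d+1}}\mathbb E\big(Y-\beta^T(1,\phi^j(F))\big)^2,\qquad V^*=\rho\sigma^2+(1-\rho)Q^*.$$
When the feature covariances exist and are invertible,
$$V^*=\min_j\Big\{\sigma^2-\tfrac1{1+n/N}\,\sigma_{Y,\phi^j}^T\Sigma_{\phi^j}^{-1}\sigma_{Y,\phi^j}\Big\},$$
where $\Sigma_\phi=\operatorname{Cov}(\phi(F))$ and $\sigma_{Y,\phi}=\operatorname{Cov}(Y,\phi(F))$. This is the asymptotic variance of GPPI with the best candidate.

The cost of learning the correction will depend only on the law of $Y$, through
$$\omega(u)=\inf_{c\in\mathbb R,\ t\ge0}\Big\{ut+\mathbb E\big((Y-c)^2-t\big)_+\Big\}.$$
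This is the variational formula of Rockafellar and Uryasev (2000) for the second moment carried by the most extreme fraction $u$ of the labels. The function $\omega$ is nondecreasing and tends to $0$ as $u\to0$. Directly from the definition,
$$\min(u,1)\,\sigma^2\le\omega(u)\le\sigma^2,\qquad \omega(Au)\le A\,\omega(u)\quad(A\ge1).\tag{1}$$

### 3.1 A robust GPPI estimator

Fix a tolerance $\varepsilon\in(0,1]$ and an integer $L\ge1$, and set
$$k=\lceil d+\log m+1/\varepsilon\rceil,\qquad s=\lfloor n/(15L)\rfloor.$$

**Learning a correction.** The following procedure turns $5s$ labeled points into a function $h$. If $s<2k$, it returns $h=0$. Otherwise each step uses its own block of data.

1. **Trim** ($s$ points). Let $I=[Y_{(k)},Y_{(s+1-k)}]$ be the interval between these two order statistics. Write $B$ for its length, $y_0$ for its midpoint, and $w(y)=\mathbf 1\{y\in I\}$. If $B=0$, return $h=0$.

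2. **Fit** ($s$ points). For each $j$ and each query $x$, form the matrix with rows $w(Y_i)(1,\phi^j(F_i))$, $i\le s$, and last row $(1,\phi^j(x))$. Let $H$ be the orthogonal projection onto its column space. Let $g_j(x)$ be the point of $I$ nearest to
$$y_0+(1-H_{s+1,s+1})\sum_{i\le s}H_{s+1,i}\,w(Y_i)(Y_i-y_0).$$

3. **Aggregate** ($s$ points). Put $g=\frac1{s+1}\sum_{l=0}^s\sum_jp_{l,j}\,g_j$, where each $p_l$ is the probability vector with
$$p_{l,j}\propto\exp\Big(-\frac1{2B^2}\sum_{i\le l}w(Y_i)(Y_i-g_j(F_i))^2\Big).$$

4. **Rescale** ($s$ pairs of points). For the $i$th pair put $y_i=(Y_i-Y_i')/\sqrt2$ and $x_i=(g(F_i)-g(F_i'))/\sqrt2$. Return
$$h=\hat\beta\,(g-y_0),\qquad\hat\beta=\frac{\sum_ix_iy_i}{\sum_ix_i^2+kB^2}.$$

Step 1 chooses its cutoffs as the trimmed mean of Lugosi and Mendelson (2021) does. Step 2 is the predictor of Forster and Warmuth (2002), and Step 3 is the progressive mixture rule (see Juditsky et al., 2008). Both are run on the untrimmed labels only. The penalty $kB^2$ in Step 4 keeps every leverage below $1/(2k)$, which gives robustness however heavy the tails are. Its cost is of the same order as the cost of trimming.

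**The estimator.** Assume that $n,N\ge6$ are multiples of three. Split the labeled and unlabeled samples into equal folds $\mathcal L_i$ and $\mathcal U_i$, indexed modulo 3. Let $\hat g_i$ be the average of $L$ outputs of the procedure, run on disjoint parts of $\mathcal L_{i+1}$. Define
$$T_i=\frac3n\sum_{\mathcal L_i}\big(Y-(1-\rho)\hat g_i(F)\big)+\frac{3(1-\rho)}N\sum_{\mathcal U_i}\hat g_i(F),$$
$$\hat V_i=\widehat{\operatorname{Var}}_{\mathcal L_i}\big(Y-(1-\rho)\hat g_i(F)\big)+\rho(1-\rho)\,\widehat{\operatorname{Var}}_{\mathcal U_i}\big(\hat g_i(F)\big),$$
where $\widehat{\operatorname{Var}}$ is the unbiased sample variance. Finally, set $\hat\theta=\frac13\sum_iT_i$ and $\hat V=\frac13\sum_i\hat V_i$. The cyclic use of three folds is due to Avramidis and Wilson (1993).

**Theorem 3.1 (Finite-sample consistency and robustness).** *For every law with $\mathbb EY^2<\infty$ and every choice of transformations:*

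(i) **Unbiasedness.** $\mathbb E\hat\theta=\theta^*$ *and* $\mathbb E\hat V=n\operatorname{Var}\hat\theta$.

(ii) **Consistency.** $n\operatorname{Var}\hat\theta\le V^*+825\,(1-\rho)\,\omega(Lk/n)$.

(iii) **Robustness.** $n\operatorname{Var}\hat\theta\le(1+\varepsilon)\sigma^2$.

For other sample sizes, discard the leftover unlabeled points and average in each leftover label with weight $1/n$. The estimator stays unbiased and satisfies (iii). By (1), its excess over $V^*$ is still $O(\omega(Lk/n))$.

For bounded labels and $L=\varepsilon=1$, the excess in (ii) is $O((d+\log m)/n)$. By comparison, Benomar et al. (2026, Theorem 3.2) bound the excess of the *estimated* variance by $O(\sqrt{\log(md/\delta)/n})$, with probability $1-\delta$. Their constant depends on the size and conditioning of the features.

### 3.2 Lower bounds

Let $\mathcal P(B,u)$ be the set of laws with $Y\in\{-B,0,B\}$ and $\mathbb P(Y\ne0)\le u$. Call an estimator *$\varepsilon$-robust* if, under every finitely supported law, it is unbiased and has variance at most $(1+\varepsilon)\sigma^2/n$.

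**Theorem 3.2 (Each term is necessary).** *There is an absolute constant $c_0>0$ such that the following holds for all $n\ge6$, $N,d,m\ge1$, $\varepsilon\in(0,1]$ and $B>0$.*

(i) *Let $u=\min(1,k/n)$. There are transformations $\phi^1,\dots,\phi^m$ such that every $\varepsilon$-robust estimator $\tilde\theta$ satisfies, under some law in $\mathcal P(B,u)$,*
$$n\operatorname{Var}\tilde\theta-V^*\ge c_0(1-\rho)^4B^2u.$$

(ii) *Let $N\ge3n$ and $u=\min(1,(d+\log m)/n)$. There are transformations such that every estimator, biased or not, satisfies $n\,\mathbb E(\tilde\theta-\theta^*)^2-V^*\ge c_0B^2u$ under some law in $\mathcal P(B,u)$.*

Every law in $\mathcal P(B,u)$ has $\omega\le B^2u$. Part (i) therefore matches Theorem 3.1 with $L=1$ whenever $n/N$ is bounded.

**Corollary 3.3 (Optimal rates).** *Let $N\ge n$ and $u=k/n\le1$. For the worst choice of transformations, the minimax value of $n\operatorname{Var}\tilde\theta-V^*$ over $\varepsilon$-robust estimators is as follows, up to absolute constants.*

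| Class of laws | Minimax excess |
|---|---|
| $\lvert Y\rvert\le1$ | $u$ |
| $\mathbb E\exp(Y^2)\le2$ | $u\log(1+1/u)$ |
| $\mathbb E\lvert Y\rvert^p\le1$, with $p>2$ | $u^{1-2/p}$ |

*The estimator $\hat\theta$ with $L=1$ attains all of these rates without knowing the class.*

### 3.3 Confidence intervals and dimension scaling

Let $V_{\rm eff}=\rho\sigma^2+(1-\rho)\,\mathbb E\operatorname{Var}(Y\mid F)$. This is the semiparametric efficiency bound for data on $(F,Y)$ (see van der Laan and van der Laan, 2026, Proposition 1).

**Theorem 3.4 (Valid inference).** *Fix the law of $(F,Y)$, and let $N,d,m,\varepsilon,L$ and the transformations vary with $n$. Suppose that $L\to\infty$ and $\liminf V_{\rm eff}>0$.*

(i) *We have $\sqrt{n/\hat V}\,(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,1)$ and $\hat V-n\operatorname{Var}\hat\theta\xrightarrow{p}0$. Hence the interval $\hat\theta\pm q(\alpha/2)\sqrt{\hat V/n}$ has asymptotic coverage $1-\alpha$, and inverting it gives a test of asymptotic level $\alpha$.*

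(ii) *If $Lk=o(n)$, then $\hat V\le V^*+o_p(1)$.*

(iii) *Suppose also that $\phi^1$ lists the cell indicators of a finite partition of $\mathbb R$, and that these partitions are nested in $n$ and generate the Borel sets. Then $\hat V-V_{\rm eff}\xrightarrow{p}0$.*

The condition on $V_{\rm eff}$ holds if $\sigma>0$ and $n/N\to r>0$, as in the GPPI theorem. It also holds for arbitrary $N$ if $Y$ is not a function of $F$.

Since $L$ may grow arbitrarily slowly, the oracle width is reached whenever $d+\log m+1/\varepsilon=o(n)$. In particular, full efficiency is compatible with a uniform robustness factor $1+\varepsilon_n$ as soon as $n\varepsilon_n\to\infty$. Conversely, suppose $n\varepsilon_n\to0$. Lemma B.6 with $p=1$ then shows that an $\varepsilon_n$-robust estimator gains nothing asymptotically, even when $Y=F$ is a random sign.

## 4 Conclusion

We determined the optimal consistency-robustness trade-off, up to constants, for both types of prediction. The individual-level results have three limitations:

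- The constant in Theorem 3.1(ii) is large, and we have not evaluated the estimator empirically.
- The exact minimax rate uses $L=1$, whereas the normal approximation uses $L\to\infty$.
- The term $1/\varepsilon$ is shown to be necessary only for unbiased estimators.

## A Directional predictions

We prove three lemmas and then Theorem 2.1. Because $\Phi$ is strictly log-concave,
$$t\mapsto\Phi(t-x)/\Phi(t-y)\ \text{ is strictly increasing whenever }x>y.\tag{2}$$

### A.1 Robustness

**Lemma A.1.** *For $\lambda\in(0,1)$ and $r=r_\alpha(\lambda)$, we have $1-\lambda<r\le R_\alpha(\psi_\lambda)\le2r$.*

*Proof.* Here $a>z>b$. Put $t_0=(a-b)/2>0$, so that $r=\Phi(t_0-a)/\Phi(t_0-z)<1$. By (2), $r>\Phi(-a)/\Phi(-z)=1-\lambda$.

For $t>0$,
$$\pi_\lambda(-t)=\Phi(t-a)+\Phi(-t-b),\qquad\pi_0(-t)=\Phi(t-z)+\Phi(-t-z).$$
If $t\ge t_0$, then $\Phi(t-a)\ge r\Phi(t-z)$ by (2), and $\Phi(-t-b)\ge\Phi(-t-z)$. Thus $\pi_\lambda(-t)\ge r\pi_0(-t)$.

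If $t\le t_0$, then $\pi_0(-t)\le2\Phi(t_0-z)$. The power $\pi_\lambda$ is smallest when the mean is the midpoint $-t_0$ of $[-a,b]$. Hence $\pi_\lambda(-t)\ge2\Phi(t_0-a)\ge r\pi_0(-t)$.

Finally, $\pi_\lambda(-t_0)/\pi_0(-t_0)\le2\Phi(t_0-a)/\Phi(t_0-z)=2r$. ∎

### A.2 Consistency

Let $G(x)=\mathbb E_0[e^{Z-x}\mid Z>x]$. The likelihood ratio against $\theta=0$ is $e^{\theta Z-\theta^2/2}$, so
$$\Phi(1-x)=e^{x-1/2}\,\Phi(-x)\,G(x).\tag{3}$$
The overshoot $Z-x$ has conditional density proportional to $e^{-xy-y^2/2}$ on $y>0$. Therefore $G$ decreases to $1$ as $x\to\infty$. Also $G(0)=2\sqrt e\,\Phi(1)<2.78$.

**Lemma A.2.** *Let $\lambda\in[0,1]$, $\delta=(1-\lambda)/2$ and $\kappa_\alpha=(1-e^{-z})/G(z_1)$. Then $\kappa_\alpha\delta\le1-C_\alpha(\psi_\lambda)\le\delta$. Moreover $\kappa_\alpha\ge1/6$, and $\kappa_\alpha\to1$ as $\alpha\to0$.*

*Proof.* The upper bound is that of Benomar et al. (2026). By (2), for $\theta>0$,
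$$\frac{\pi_\lambda(\theta)}{\pi_1(\theta)}\ge\frac{\Phi(\theta-b)}{\Phi(\theta-z_1)}\ge\frac{\Phi(-b)}{\Phi(-z_1)}=1-\delta.$$

The events $\{z_1<Z\le b\}$ and $\{Z<-a\}$ both have null probability $\delta\alpha$. Bounding the likelihood ratio on each gives
$$\pi_1(1)-\pi_\lambda(1)\ge\delta\alpha\,e^{-1/2}(e^{z_1}-e^{-a}).$$
Divide by $\pi_1(1)=\alpha e^{z_1-1/2}G(z_1)$ and use $a+z_1\ge z$ to get the lower bound. Since $\alpha\le1/2$, we have $z_1\ge0$ and $z>0.67$, so $\kappa_\alpha\ge1/6$. Both $z$ and $z_1$ diverge as $\alpha\to0$, so $\kappa_\alpha\to1$. ∎

### A.3 Optimality

The next lemma uses the classical complete-class argument for two-sided tests (Ferguson, 1967).

**Lemma A.3.** *Every level-$\alpha$ test $\psi$ is weakly dominated in $(C_\alpha,R_\alpha)$ by some $\psi_\lambda$ with $\lambda\in[0,1]$.*

*Proof.* By sufficiency, take $\psi$ to be a function of $Z$, and increase it until its size is $\alpha$. By the Neyman-Pearson lemma, $\psi_1$ and $\psi_{-1}$ are the almost everywhere unique maximizer and minimizer of $\mathbb E_0[Z\psi]$ among tests of size $\alpha$. So either $\psi=\psi_{\pm1}$, or by continuity some $\lambda\in(-1,1)$ has $\mathbb E_0[Z\psi_\lambda]=\mathbb E_0[Z\psi]$.

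In the latter case, let $\ell$ be the affine function that agrees with $x\mapsto e^{\theta x}$ at $-a$ and $b$. Convexity gives $(\psi_\lambda(x)-\psi(x))(e^{\theta x}-\ell(x))\ge0$ for all $x$. Also $\mathbb E_0[(\psi_\lambda-\psi)\ell(Z)]=0$. Hence $\pi_\lambda(\theta)\ge\pi_\psi(\theta)$ for all $\theta$.

If $\lambda<0$, replace it by $0$. This moves null mass from the left tail to the right, which raises the power at every $\theta>0$. It does not reduce robustness, because letting $\theta\to-\infty$ shows that every test has $R_\alpha\le1=R_\alpha(\psi_0)$. ∎

### A.4 Proof of Theorem 2.1

Parts (i)–(iii) are Lemmas A.1–A.3. It remains to prove (iv).

**Fixed level.** As $\lambda\to1$, we have $b\to z_1$ and $\log(1-\lambda)\sim-a^2/2$. The denominator of $r_\alpha(\lambda)$ tends to $1$, and the logarithm of its numerator is asymptotic to $-a^2/8$. Thus $R_\alpha(\psi_\lambda)=(1-\lambda)^{1/4+o(1)}$, while $R_\alpha(\psi_1)=0$. By (ii), consistency $1-\eta$ is achieved at $1-\lambda=2\eta$ and forces $1-\lambda\le12\eta$. Together with (iii), this gives the first claim.

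**All levels.** The choice $\lambda=1-2\eta$ gives robustness at least $2\eta$ for every $\alpha$.

For the converse, fix $\delta_0\in(\eta,1/2)$ and put $a_0=q(\delta_0\alpha)>z$. By Lemma A.2, for small $\alpha$ every $\psi_\lambda$ with $\lambda\in[0,1]$ and consistency at least $1-\eta$ has $a\ge a_0$. Also $b\ge z_1$ and $\Phi(-1-z_1)\le\alpha e^{-z_1-1/2}$. By (3),
$$R_\alpha(\psi_\lambda)\le\frac{\Phi(1-a_0)+\Phi(-1-z_1)}{\Phi(1-z)}\le2\delta_0e^{a_0-z}G(a_0)+2e^{-z-z_1}.$$
Since $2\delta_0=\Phi(-a_0)/\Phi(-z)\le e^{-z(a_0-z)}$, we have $a_0-z\to0$ as $\alpha\to0$. The right side therefore tends to $2\delta_0$. Let $\delta_0\downarrow\eta$ and apply (iii). ∎

## B Individual-level predictions

### B.1 The learned correction

Throughout this subsection $s\ge2k\ge4$ and $u=k/s$, and $(F,Y)$ is a fresh observation. Fix $c\in\mathbb R$ and $t\ge0$, and put
$$W=(Y-c)^2,\qquad\Delta=\mathbb E(W-t)_+,\qquad\Omega=ut+\Delta.$$
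The infimum of $\Omega$ over $(c,t)$ is $\omega(u)$. When $B=0$, we set $g\equiv y_0$. For a random function, $\operatorname{Var}$ denotes the variance over $(F,Y)$ with the function held fixed.

**Lemma B.1 (Trimming).** *We have $u\,\mathbb EB^2\le4\Omega$ and $\mathbb E\big[\mathbf 1\{Y\notin I\}\max_{v\in I}(Y-v)^2\big]\le8\Omega$.*

*Proof.* Let $M=\max_{v\in I}|v-c|=\max(Y_{(s+1-k)}-c,\ c-Y_{(k)})$. At least $k$ labels of the first block satisfy $W_i\ge M^2$, so
$$M^2\le t+\frac1k\sum_{i\le s}(W_i-t)_+.$$
Hence $u\,\mathbb EM^2\le\Omega$. The first claim follows from $B\le2M$.

Let $A=\{Y\notin I\}$. Let $A_i$ be the event that, among the $s-1$ labels of the block other than $Y_i$, fewer than $k$ are $\le Y$ or fewer than $k$ are $\ge Y$. Then $A\subseteq A_i$, and $A_i$ is independent of $Y_i$. By exchangeability, $\mathbb P(A_i)\le2k/s=2u$, even with ties. Consequently
$$\mathbb E[M^2\mathbf 1_A]\le2ut+\frac sk\cdot2u\Delta=2\Omega,\qquad\mathbb E[W\mathbf 1_A]\le2ut+\Delta\le2\Omega.$$
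The second claim follows from $(Y-v)^2\le2W+2M^2$. ∎

**Lemma B.2 (Fitting and aggregation).** $\mathbb E(Y-g(F))^2\le Q^*+16\Omega$.

*Proof.* Condition on the first block. We show that
$$\mathbb E\big[w(Y)(Y-g(F))^2\big]\le Q^*+2uB^2.\tag{4}$$
Since $g$ takes values in $I$, Lemma B.1 then completes the proof. Inequality (4) is trivial if $B=0$, so suppose $B>0$.

*Fitting.* Fix $j$, and append $(F,Y)$ to the second block as point $s+1$. For $i\le s+1$, take the row $w(Y_i)(1,\phi^j(F_i))$ and the response $y_i=w(Y_i)(Y_i-y_0)$, so that $|y_i|\le B/2$. Let $H$ be the projection onto the column space, and put
$$e=y-Hy,\qquad\ell_i=H_{ii},\qquad v_i=(1-\ell_i)\sum_{l\ne i}H_{il}y_l.$$
Then $y_i-v_i=(1-\ell_i)e_i+\ell_i(2-\ell_i)y_i$. Since $(1-\ell_i)^2+\ell_i(2-\ell_i)=1$, Cauchy-Schwarz gives
$$(y_i-v_i)^2\le e_i^2+\ell_i(2-\ell_i)y_i^2\le e_i^2+\ell_iB^2/2.$$
We have $\sum_i\ell_i\le d+1$. We also have $\sum_ie_i^2\le\sum_i(Y_i-\beta^T(1,\phi^j(F_i)))^2$ for every $\beta$, because $w\le1$ and the intercept absorbs $y_0$.

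If $w(Y)=1$, then $Y\in I$ and $g_j(F)$ is the projection of $y_0+v_{s+1}$ onto $I$. Thus $w(Y)(Y-g_j(F))^2\le(y_{s+1}-v_{s+1})^2$ in all cases. The variables $y_i-v_i$ are exchangeable, so
$$\min_j\mathbb E\big[w(Y)(Y-g_j(F))^2\big]\le Q^*+\frac{(d+1)B^2}{2(s+1)}.$$

*Aggregation.* Condition also on the second block, and append $(F,Y)$ to the third. For every $y$, the map $v\mapsto\exp(-w(y)(y-v)^2/(2B^2))$ is concave on $I$. Put
$$D_l=\sum_j\exp\Big(-\frac1{2B^2}\sum_{i\le l}w(Y_i)(Y_i-g_j(F_i))^2\Big).$$
By Jensen's inequality,
$$w(Y_{l+1})\Big(Y_{l+1}-\sum_jp_{l,j}g_j(F_{l+1})\Big)^2\le2B^2\log\frac{D_l}{D_{l+1}}.$$
Sum over $l=0,\dots,s$, use $D_0=m$, and bound $D_{s+1}$ below by its $j$th term. Each $p_l$ is independent of point $l+1$. Taking expectations and using convexity of the loss gives, for every $j$,
$$\mathbb E\big[w(Y)(Y-g(F))^2\big]\le\mathbb E\big[w(Y)(Y-g_j(F))^2\big]+\frac{2B^2\log m}{s+1}.$$
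Since $(d+1)/2+2\log m\le2k$, this proves (4). ∎

The next proof is a leave-one-out analysis of ridge regression, in the spirit of Mourtada and Rosasco (2022).

**Lemma B.3 (Rescaling).** *We have*
$$\mathbb E\operatorname{Var}(Y-h(F))\le\min\{(1+\varepsilon)\sigma^2,\ Q^*+44\,\omega(k/s)\},\qquad\mathbb E\sup_xh(x)^2\le s\sigma^2.$$

*Proof.* Condition on the first three blocks. If $B=0$, then $h=0$ and $g$ is constant, and the conditional bounds below are immediate. Suppose $B>0$, and add a fresh pair $(x_{s+1},y_{s+1})$. Then
$$\mathbb E(y_{s+1}-\hat\beta x_{s+1})^2=\mathbb E\operatorname{Var}(Y-h(F)),\qquad\mathbb Ey_i^2=\sigma^2,\qquad\mathbb E(y_i-x_i)^2=\operatorname{Var}(Y-g(F)).$$

Let $\tilde\beta$ minimize $J(\beta)=\sum_{i\le s+1}(y_i-\beta x_i)^2+kB^2\beta^2$. Put
$$e_i=y_i-\tilde\beta x_i,\qquad\ell_i=\frac{x_i^2}{\sum_{l\le s+1}x_l^2+kB^2}.$$
The fit that omits pair $i$ has residual $e_i/(1-\ell_i)$ at that pair. By exchangeability,
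$$\mathbb E\operatorname{Var}(Y-h(F))=\frac{\mathbb ES}{s+1},\qquad S=\sum_{i\le s+1}\frac{e_i^2}{(1-\ell_i)^2}.$$
Since $x_i^2\le B^2/2$, we have $(1-\ell_i)^{-1}\le1+1/(2k)\le5/4$.

*Robustness.* As $k\ge1+1/\varepsilon$, we have $(1+1/(2k))^2\le1+1/(k-1)\le1+\varepsilon$. Hence $S\le(1+\varepsilon)J(0)=(1+\varepsilon)\sum_iy_i^2$, which gives the first bound.

*Consistency.* We have
$$(1-\ell_i)^{-2}=1+\ell_i\big[(1-\ell_i)^{-1}+(1-\ell_i)^{-2}\big]\le1+3\ell_i.$$
Also $\sum_i\ell_i\le1$ and $e_i^2\le4y_i^2+\frac43\tilde\beta^2x_i^2$. Using $k\ge2$ and $J(\tilde\beta)\le J(1)$,
$$S\le\sum_ie_i^2+2B^2\tilde\beta^2+12\max_iy_i^2\le\sum_i(y_i-x_i)^2+kB^2+12\max_iy_i^2.$$
From $y_i^2\le W_i+W_i'$ we get $\mathbb E\max_iy_i^2\le2t+2(s+1)\Delta\le2(s+1)\Omega$. Therefore, conditionally,
$$\mathbb E\operatorname{Var}(Y-h(F))\le\operatorname{Var}(Y-g(F))+uB^2+24\Omega.$$
By Lemmas B.1 and B.2, the right side has expectation at most $Q^*+(16+4+24)\Omega$. Take the infimum over $(c,t)$.

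*Size.* Comparing the ridge objective on $s$ pairs at $\hat\beta$ and at $0$ gives $kB^2\hat\beta^2\le\sum_{i\le s}y_i^2$. Since $|h|\le|\hat\beta|B/2$, the last claim follows. ∎

### B.2 Proof of Theorem 3.1

For a square-integrable function $g$, define
$$V(g)=\operatorname{Var}\big(Y-(1-\rho)g(F)\big)+\rho(1-\rho)\operatorname{Var}g(F)=\rho\sigma^2+(1-\rho)\operatorname{Var}(Y-g(F)).$$

**Lemma B.4 (Cyclic splitting).** *We have $\mathbb E\hat\theta=\theta^*$ and $n\operatorname{Var}\hat\theta=\mathbb EV(\hat g_1)=\mathbb E\hat V$.*

*Proof.* Condition on folds $i+1$ and $i+2$. Then $T_i$ has mean $\theta^*$ and variance $3V(\hat g_i)/n$, because $(1-\rho)^2n/N=\rho(1-\rho)$. Also $\hat V_i$ has mean $V(\hat g_i)$.

The variable $T_{i+1}$ is determined by the folds we conditioned on, so $\operatorname{Cov}(T_i,T_{i+1})=0$. Modulo 3, this covers all three pairs. Finally, the $\hat g_i$ have the same law. ∎

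*Proof of Theorem 3.1.* Part (i) is Lemma B.4.

If $s<2k$, then $\hat\theta$ is the sample mean, so (iii) holds. In this case $Lk/n>1/30$, and (1) gives $\sigma^2-V^*\le(1-\rho)\sigma^2\le30(1-\rho)\,\omega(Lk/n)$.

If $s\ge2k$, convexity of $V$ gives $n\operatorname{Var}\hat\theta\le\mathbb EV(h)$. Lemma B.3 then yields (iii), together with
$$n\operatorname{Var}\hat\theta\le V^*+44(1-\rho)\,\omega(k/s).$$
Since $s\ge4$, we have $s\ge\frac45\cdot\frac n{15L}$, so $k/s\le\frac{75}4\cdot\frac{Lk}n$. Now (1) gives (ii). ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

Averaging over auxiliary randomness preserves the mean of an estimator and does not increase its risk. We may therefore assume that $\tilde\theta$ is nonrandomized.

**Lemma B.5 (Price of the transformations).** *Let $K=\min\{n,\max(d,\lfloor\log m\rfloor)\}$. There are transformations for which the supremum of $n\,\mathbb E(\tilde\theta-\theta^*)^2-V^*$ over $\mathcal P(B,K/n)$ is at least*

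- *$(1-\rho)^2KB^2/(4n)$ for every unbiased estimator;*
- *$KB^2/(12(n+1))$ for every estimator, if $N\ge3n$.*

*Proof.* Let $F$ take each of the values $1,\dots,K$ with probability $p\le1/n$, and the value $0$ otherwise. For $\eta\in\{\pm1\}^K$, put $\eta_0=0$ and $Y=B\eta_F$. Then $\theta^*=Bp\sum_j\eta_j$.

If $K\le d$, use the indicators of the $K$ values as a transformation. Otherwise $2^K\le m$, and we use all the maps $x\mapsto\eta_x$. Pad with zeros as needed. In both cases $Q^*=0$, so $V^*\le\rho KpB^2$.

Draw $\eta$ uniformly, and let $A_j$ be the conditional expectation of $\eta_j\tilde\theta$ given all $n+N$ predictions. The predictions are independent of $\eta$, so Bessel's inequality gives
$$\mathbb E(\tilde\theta-\theta^*)^2\ge\sum_j\mathbb E(A_j-Bp)^2.$$
We have $A_j=0$ whenever no labeled point has $F=j$.

For an unbiased estimator, $\mathbb EA_j=Bp$ and $\mathbb P(A_j\ne0)\le np$. Cauchy-Schwarz gives $\mathbb EA_j^2\ge B^2p/n$. The average excess is therefore at least $KpB^2(1-np-\rho)$. Take $p=(1-\rho)/(2n)$.

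For an arbitrary estimator, $\mathbb E(A_j-Bp)^2\ge B^2p^2(1-p)^n$. Take $p=1/(n+1)$, so that $np(1-p)^n=(1-p)^{n+1}\ge1/3$. If $\rho\le1/4$, the average excess is at least $KpB^2/12$. ∎

**Lemma B.6 (Price of robustness).** *Let $p\in(0,1]$. Under $P_0$, let $F=\pm1$ with probability $p/2$ each, let $F=0$ otherwise, and let $Y=BF$. Every $\varepsilon$-robust estimator satisfies*
$$n\operatorname{Var}_0\tilde\theta\ge pB^2\Big(1-2\sqrt{\mathrm e\,\varepsilon(np+1)}\Big).$$

*Proof.* We compare $P_0$ with a law under which rare large labels make the predictions useless. Put $\tau=1/(np)$. Under $P_1$, let $F$ have the same law, and given $F$ let
$$Y=\begin{cases}BF&\text{with probability }1/(1+\tau),\\-BF/\tau&\text{with probability }\tau/(1+\tau).\end{cases}$$
Then $\mathbb E_1[Y\mid F]=0$ and $\operatorname{Var}_1Y=pB^2/\tau$.

Let $\bar Y$ be the sample mean and $U=\tilde\theta-\bar Y$. For small $|t|$, the measure $(1+tY)\,dP_1$ is a finitely supported law with the same marginal for $F$. Under it, $U$ has mean zero. Differentiating this identity at $t=0$ gives $\mathbb E_1[U\bar Y]=0$. Robustness under $P_1$ therefore implies
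$$n\,\mathbb E_1U^2\le\varepsilon pB^2/\tau.$$

Let $J\sim\operatorname{Bin}(n,p)$ count the labeled points with $F\ne0$. The likelihood ratio $\Lambda$ of the data under $P_0$ against $P_1$ equals $(1+\tau)^J$ on the support of $P_0$, and is zero elsewhere. Thus
$$n\,\mathbb E_1[\Lambda^2\bar Y^2]=\frac{B^2}n\,\mathbb E\big[J(1+\tau)^J\big]=pB^2(1+\tau)(1+p\tau)^{n-1}\le\mathrm e\,pB^2(1+\tau).$$
By Cauchy-Schwarz,
$$n\,|\mathbb E_0[\bar YU]|=n\,|\mathbb E_1[\Lambda\bar YU]|\le pB^2\sqrt{\mathrm e\,\varepsilon(np+1)}.$$
The claim follows from $n\operatorname{Var}_0\tilde\theta=n\,\mathbb E_0(\bar Y+U)^2\ge pB^2-2n\,|\mathbb E_0[\bar YU]|$. ∎

*Proof of Theorem 3.2.* Put $D=d+\log m$. Then $\min(n,D)/3\le K\le\min(n,D)$, so Lemma B.5 gives (ii).

For (i), put $\gamma=(1-\rho)^2/100$, and note that $k\le3\max(D,1/\varepsilon)$.

Suppose first that $D\ge\gamma/\varepsilon$. Then $D\ge\gamma k/3$, so $\gamma u/9\le K/n\le u$. Lemma B.5 gives an excess of at least $(1-\rho)^2\gamma B^2u/36$.

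Otherwise $\varepsilon<\gamma$ and $k\le3/\varepsilon$. Use the identity transformation and apply Lemma B.6 with $p=\min(1,\gamma/(\varepsilon n))$. Then $\gamma u/3\le p\le u$ and $V^*=\rho pB^2$. Since $\varepsilon(np+1)\le2\gamma$, we have $2\sqrt{\mathrm e\,\varepsilon(np+1)}\le(1-\rho)/2$. The excess is at least $(1-\rho)pB^2/2\ge(1-\rho)\gamma B^2u/6$. ∎

*Proof of Corollary 3.3.* In the three cases take $t=1$, $t=\log(1+1/u)$ and $t=u^{-2/p}$, respectively. Then $\mathbb E(Y^2-t)_+$ is at most $0$, $2\mathrm e^{-t}$ and $t^{1-p/2}$, respectively. In each case $\omega(u)\le4ut$, so Theorem 3.1 gives the upper bound. Each class contains $\mathcal P(\sqrt t,u)$, so Theorem 3.2(i) gives the lower bound. ∎

### B.4 Proof of Theorem 3.4

**Reduction to a deterministic correction.** Let $\bar h(x)=\mathbb Eh(x)$. By Lemma B.3, or trivially when $s<2k$,
$$\sup_x|\bar h(x)|\le\sigma\sqrt s=o(\sqrt n),\qquad\mathbb E\operatorname{Var}h(F)\le2\sigma^2+2(1+\varepsilon)\sigma^2\le6\sigma^2.$$
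Since $\hat g_i$ averages $L$ independent copies of $h$,
$$\mathbb E\operatorname{Var}\big((\hat g_i-\bar h)(F)\big)\le6\sigma^2/L.\tag{5}$$

Let $T_i^\circ$, $\hat V_i^\circ$ and $\hat\theta^\circ$ be defined with $\bar h$ in place of $\hat g_i$. Conditioning on $\hat g_i$ and using (5) gives $n\,\mathbb E(T_i-T_i^\circ)^2\le18\sigma^2/L$. The sample standard deviation is a seminorm, so also
$$\mathbb E\Big(\sqrt{\hat V_i}-\sqrt{\hat V_i^\circ}\Big)^2\le6\sigma^2/L.$$
By Lemma B.4 and (5), $0\le n\operatorname{Var}\hat\theta-V(\bar h)\le6\sigma^2/L$. In particular, $V_{\rm eff}\le V(\bar h)\le2\sigma^2$.

**Asymptotic normality.** Put $\zeta=\bar h(F)-\mathbb E\bar h(F)$ and $\xi=Y-\theta^*-(1-\rho)\zeta$. Then
$$\sqrt n(\hat\theta^\circ-\theta^*)=\sum_{\rm labeled}\frac{\xi}{\sqrt n}+\sum_{\rm unlabeled}\frac{\sqrt n\,\zeta}{n+N}.\tag{6}$$
The summands are independent and centered, with total variance $V(\bar h)$. The unlabeled summands are uniformly $o(1)$.

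Fix $\delta>0$. For large $n$, the event $|\xi|>\delta\sqrt n$ implies both $|Y-\theta^*|>\delta\sqrt n/2$ and $|\xi|\le2|Y-\theta^*|$. Lindeberg's condition therefore follows from $\mathbb EY^2<\infty$. Hence $\sqrt{n/V(\bar h)}\,(\hat\theta^\circ-\theta^*)\xrightarrow{d}\mathcal N(0,1)$.

**Variance estimation.** In each fold, the sum of the squared summands of (6) differs from its mean $V(\bar h)/3$ by $o_p(1)$. Indeed, the summands of size at most $\delta$ contribute variance at most $2\sigma^2\delta^2$ to this sum. The others contribute vanishing mean, by Lindeberg's condition.

For $\nu\ge2$ i.i.d. centered variables of variance $v$, the sample variance differs from the average square by at most $2v/\nu$ in $L^2$. As $\rho(1-\rho)/N\le1/n$, it follows that $\hat V_i^\circ$ equals three times that sum of squares, up to $O_p(1/n)$. Hence $\hat V-V(\bar h)\xrightarrow{p}0$, and Slutsky's theorem gives (i).

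**Efficiency.** Part (ii) follows from (i), Theorem 3.1(ii) and $\omega(Lk/n)\to0$. Under the hypothesis of (iii), martingale convergence in $L^2$ gives $Q^*\to\mathbb E\operatorname{Var}(Y\mid F)$, so $V^*-V_{\rm eff}\to0$. Combining this with (ii) and $V(\bar h)\ge V_{\rm eff}$ proves (iii). ∎
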